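\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand\p{\partial}
\newcommand\R{\mathbb{R}}
\newcommand\I{\mathrm{I}}
\newcommand\Id{\mathrm{Id}}
\newcommand\cV{\mathcal{V}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\cF{\mathcal{F}}
\newcommand\cJ{\mathcal{J}}
\renewcommand\d{\mathrm{d}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Small-time global exact controllability to rest of two viscous fluids with surface tension by a force on their interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two viscous incompressible fluids fill a smooth container of $\R^2$ or $\R^3$ with no-slip wall. They are separated by a closed connected free interface with surface tension, and the only control is a force distributed over the whole interface. We start from any smooth interface and any $H^1$ velocity whose normal trace on it is smooth. We prove that the nonlinear Navier--Stokes system can be driven exactly to rest in any time $T>0$, with any final interface into which the initial one can be deformed incompressibly. There is no smallness assumption and no exceptional radius. If the fluids differ in density or viscosity, a normal force is enough. For any two fluids, a normal force allows one to reach such an interface exactly and any solenoidal velocity approximately in $L^2$. In dimension~2 the solution and the force are smooth for $t>0$. In dimension~3 the interface is smooth, but the velocity is a Leray--Hopf solution and the force is a distribution, except in the last stage of the exact control, where both are smooth.
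\end{abstract}

\section{Introduction}

A bubble or a drop surrounded by an agitated fluid can be torn apart when inertia dominates surface tension. Court~\cite{Cou22,Cou23} proposed to prevent this by exerting additional forces on the interface, and asked whether they can steer the system to a steady state. A force that acts on the whole interface can easily impose its shape. The difficulty lies in the two fluids: they can be reached only through a material surface, and they share their velocity on it.

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded connected open set. We call \emph{interface} a smooth connected hypersurface $\Gamma$ that bounds a domain $\Omega^-\Subset\Omega$, and we set $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The unit normal $n$ points into $\Omega^+$, $\kappa$ is the mean curvature, and $[v]=v^+-v^-$. The density $\rho$ and the viscosity $\nu$ take positive constant values $\rho^\pm,\nu^\pm$ in $\Omega^\pm$. We say that \emph{the fluids differ} if $(\rho^+,\nu^+)\neq(\rho^-,\nu^-)$. With $\varepsilon(u)=\frac12(\nabla u+\nabla u^T)$, $\sigma(u,p)=2\nu\varepsilon(u)-p\I$ and a surface tension coefficient $\mu\geq0$, the system reads
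\begin{subequations}\label{sys}
\begin{align}
\rho(\p_tu+u\cdot\nabla u)-\divg\sigma(u,p)=0,\quad \divg u&=0 &&\text{in }\Omega^\pm(t),\\
u&=0&&\text{on }\p\Omega,\\
[u]=0,\quad -[\sigma(u,p)]n&=\mu\kappa n+g&&\text{on }\Gamma(t),\label{sys-c}\\
\Gamma(0)=\Gamma_0,\quad u(0)&=u_0,
\end{align}
\end{subequations}
where $\Gamma(t)$ moves with normal velocity $u\cdot n$. The control is $g$. We refer to~\cite{DS21,PS10} for the uncontrolled problem.

Court stabilized a circle in the plane by feedback when inertia is neglected~\cite{Cou22}. With inertia, he studied the approximate controllability of a linearization around a circle of radius $r_s$~\cite[Theorem~4.2]{Cou23}. He assumes that $r_s\neq j\sqrt{\nu^-/\lambda}$ for all Stokes eigenvalues $\lambda$ of the disc and all zeros $j$ of the Bessel function $J_1$. Read literally, this holds for no radius, because $J_1(jr/r_s)e_\theta$ is an eigenfunction with $\lambda=\nu^-j^2/r_s^2$. The obstruction he points to is nevertheless real. Suppose that $\Omega$ is a concentric disc of radius $R$. If the fluids are identical and $J_1(\alpha r_s)=J_1(\alpha R)=0$, no force on the circle acts on the mode $J_1(\alpha r)e_\theta$ of the linearized system. A normal force acts on no axisymmetric swirl at all, whatever the fluids and the radii. Such obstructions are familiar for the heat equation controlled from a hypersurface~\cite{Dol73}. There they can be removed by using two controls, a single and a double layer~\cite{GL17}, or, for approximate controllability, by letting the hypersurface oscillate~\cite{CZ04}.

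We show that these obstructions disappear for the nonlinear system. Let $\Gamma_0$ be an interface, and let $u_0\in H^1_0(\Omega)$ be solenoidal with $u_0\cdot n$ smooth on $\Gamma_0$. Let $\Gamma_1$ be the image of $\Gamma_0$ by an incompressible flow in $\Omega$, and let $T>0$.
\begin{itemize}
\item Theorem~\ref{th-approx}: a normal force achieves $\Gamma(T)=\Gamma_1$ with $u(T)$ arbitrarily close in $L^2$ to any solenoidal field tangent to the wall.
\item Theorem~\ref{th-main}, our main result: one can achieve $\Gamma(T)=\Gamma_1$ and $u(T)=0$ exactly. If the fluids differ, the force can be taken normal, so that the control is one scalar function, a pressure.
\end{itemize}
In dimension~2 the solutions are smooth for $t>0$. In dimension~3 they are weak solutions with a smooth interface, and they are smooth in the last stage of the exact control. The force acts on all of $\Gamma(t)$, we give no bound on its size, and the interface is controlled as a set. We do not know whether a normal force gives exact controllability for identical fluids.

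For a single fluid, small-time global controllability was proved by Coron, Marbach and Sueur~\cite{CMS20} with Navier walls, and by Huang, Liu and Zhuo~\cite{HLZ26} with no-slip walls. There the control acts in an open set or injects fluid. Huang, Liu, Zhang and Zhuo~\cite{HLZZ26} treat scalar controls, including tangential ones on a fixed wall. These results do not apply to~\eqref{sys}, where one control has to serve two fluids. A surface pressure is also the control in~\cite{ABH18}, for small inviscid irrotational water waves. We know of no earlier controllability result for the nonlinear system~\eqref{sys}.

The proof uses two mechanisms. The first one is global. A set of codimension~2 has zero capacity, so it can be dragged along any path by a velocity field that is small in $H^1$ (compare the small rigid bodies of~\cite{LT17}). We use this to pull thin fingers or sheets out of the interface until they meet every cell of a fine grid. The Poincar\'e constant becomes small, as in a perforated domain~\cite{RT75}, and viscosity removes the energy. The fingers are then withdrawn at almost no cost.

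The second mechanism is local. The linearized system would be null controllable if we could also apply a tangential force and make the two fluids slip on each other. A short wave travelling along the interface has both effects at second order. This is the steady streaming of Taylor's swimming sheet~\cite{Tay51,Tuc68} and of interfacial waves~\cite{Dor70}, and we show that it produces a slip whenever the fluids differ. A second-order expansion in the spirit of~\cite{CC04} then reduces the velocity superlinearly, and we iterate on shrinking time intervals. An iteration of this kind, with Stokes waves supplying a missing tangential velocity on a fixed wall, is used in~\cite[Section~3]{HLZZ26}, which is the closest work in method.

The paper is organized as follows. Section~\ref{sec-shape} replaces the force by the motion of the interface as control. Section~\ref{sec-lin} treats the linearized system with two fictitious controls, and Section~\ref{sec-waves} generates them by waves. The two theorems are proved in Sections~\ref{sec-approx} and~\ref{sec-exact}.

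\section{On the flows with a prescribed interface}\label{sec-shape}

We write $(\nabla v)_{ab}=\p_bv_a$, $(\divg M)_a=\sum_b\p_bM_{ab}$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. A function is \emph{piecewise smooth} if it is smooth up to the boundary in each phase. Its derivatives and norms are taken phase by phase.

Let $y$ be the signed distance to an interface $\Gamma$, so that $n=\nabla y$, and let $\Pi=\I-n\otimes n$. Functions on $\Gamma$ are extended constantly along the normals. We fix a cut-off $\zeta(y)$, equal to $1$ near $\Gamma$ and supported in a compact tubular neighborhood $K\subset\Omega$. For a skew-symmetric matrix field $M$, the symmetry of $\nabla n$ gives
\begin{equation}\label{skew}
\divg\divg M=0,\qquad n\cdot\divg M=-\divg_\Gamma(Mn)\quad\text{on }\Gamma.
\end{equation}
Hence every $h\in C^\infty(\Gamma)$ of zero mean is the normal trace of the solenoidal field
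\[
\mathcal Eh=\divg\big(\zeta(y)(n\otimes\nabla\psi-\nabla\psi\otimes n)\big),\qquad\Delta_\Gamma\psi=h.
\]
Define
\[
\cV(\Gamma)=\{w\in H^1_0(\Omega)^d:\ \divg w=0,\ w\cdot n=0\text{ on }\Gamma\},
\]
and let $\cH(\Gamma)$ be its closure in $L^2$. Note that $2\|\varepsilon(w)\|^2=\|\nabla w\|^2$ on $\cV(\Gamma)$. Consider the stationary problem, with $u=0$ on $\p\Omega$ and $f$ tangent to $\Gamma$,
\begin{equation}\label{stat}
-\divg\sigma=F,\quad\divg u=F_0\ \text{ in }\Omega^\pm,\qquad [u]=J,\quad u^-\cdot n=h,\quad-\Pi[\sigma]n=f\ \text{ on }\Gamma.
\end{equation}
By the Lax--Milgram lemma it is solvable under the flux conditions $\int_{\Omega^-}F_0=\int_\Gamma h$ and $\int_{\Omega^+}F_0=-\int_\Gamma(h+J\cdot n)$. The solution is unique if $p^\pm$ have zero mean. The problem is elliptic in the sense of~\cite{ADN64}: for a flat interface and zero data, Green's formula forces $\varepsilon(u)=0$ for every decaying Fourier mode. So the usual $H^l$ regularity estimates hold.

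A \emph{motion} on $[0,T]$ is a smooth solenoidal field $V$ with compact support in $[0,T]\times\Omega$. Its flow $\Phi_t$ defines the interfaces $\Gamma(t)=\Phi_t(\Gamma_0)$. The push-forward $\Phi_{t*}z=(\nabla\Phi_t\,z)\circ\Phi_t^{-1}$ maps $\cV(\Gamma_0)$ onto $\cV(\Gamma(t))$. Let also $f$ be a smooth field on $[0,T]\times\overline\Omega$. It will be zero except in the exact control of identical fluids. Set
\[
R(U;\phi)=\int_\Omega\big(\rho(\p_tU+U\cdot\nabla U)\cdot\phi+2\nu\varepsilon(U):\varepsilon(\phi)\big)-\int_{\Gamma(t)}f\cdot\phi .
\]
For piecewise smooth $(U,P)$ and $\phi\in\cV(\Gamma(t))$, Green's formula gives
\begin{equation}\label{green}
R(U;\phi)=\int_\Omega\big(\rho(\p_tU+U\cdot\nabla U)-\divg\sigma(U,P)\big)\cdot\phi-\int_{\Gamma(t)}\big([\sigma(U,P)]n+f\big)\cdot\phi .
\end{equation}
The problem with prescribed interface is to find $u$ such that
\begin{equation}\label{P}
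u-V\in\cV(\Gamma(t)),\qquad R(u;\phi)=0\quad\text{for all }\phi\in\cV(\Gamma(t)),\qquad u(0)=u_0.
\end{equation}
If $U$ is piecewise smooth with $U-V\in\cV(\Gamma(t))$, the \emph{relative energy inequality} for $w=u-U$ is
\begin{equation}\label{rel}
\frac12\int_\Omega\rho|w(t)|^2+\int_s^t\!\!\int_\Omega2\nu|\varepsilon(w)|^2
\leq\frac12\int_\Omega\rho|w(s)|^2-\int_s^t\Big(\int_\Omega\rho\,(w\cdot\nabla U)\cdot w+R(U;w)\Big).
\end{equation}
For regular solutions it is an equality, obtained from $R(u;w)-R(U;w)$ by the transport theorem.

\begin{definition}\label{def-sol}
A \emph{weak solution} of~\eqref{P} is a field $u=V+\Phi_{t*}z$, with $z\in L^2(0,T;\cV(\Gamma_0))$ weakly continuous in $\cH(\Gamma_0)$, that satisfies~\eqref{P} in the sense of distributions in time, and satisfies~\eqref{rel} with $U=V$ for $s=0$ and almost every $s$, and all $t\geq s$. It is \emph{strong} if $z\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$.
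\end{definition}

\begin{proposition}\label{prop-wp}
\emph{(i)} If $z_0=u_0-V(0)\in\cH(\Gamma_0)$, a weak solution exists. Every weak solution satisfies~\eqref{rel}, for the same $s$ and $t$, for all $U$ as above.

\emph{(ii)} If $z_0\in\cV(\Gamma_0)$, the weak solution is unique and strong on an interval $[0,\min(t_0,T)]$. If $d=2$ one can take $t_0=T$. If $d=3$, $t_0>0$ depends only on $\Omega$, $\Gamma_0$, the fluids, and a bound for $\|z_0\|_{H^1}+\|(V,f)\|_{C^4}$. Strong solutions are piecewise smooth for $t>0$.
\end{proposition}

\begin{proof}
This is the classical theory~\cite[Chapter~III]{Tem77}, after the change of variables of~\cite{IW77}. With $w=\Phi_{t*}z$ we have
\[
\p_tu+u\cdot\nabla u=\Phi_{t*}\p_tz+w\cdot\nabla w+2w\cdot\nabla V+\p_tV+V\cdot\nabla V .
\]
So~\eqref{P} becomes, on the fixed space $\cV(\Gamma_0)$,
\[
m_t(\p_tz,\cdot)+a_t(z,\cdot)+b_t(z,z,\cdot)+c_t(z,\cdot)=\ell_t .
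\]
All the forms are smooth in $t$. Here $m_t$ is a scalar product on $\cH$, $a_t$ is symmetric and coercive on $\cV$, $c_t$ is bounded on $\cH$, and $\ell_t\in\cV'$. The convection form satisfies $b_t(z,z',z')=0$, because $w\cdot n=0$ on $\Gamma(t)$ and $\rho$ is constant in each phase. Galerkin's method gives a weak solution. Combining its energy inequality with the equation tested against $U-V$ gives~\eqref{rel}. The same argument allows $U$ to be a strong solution, whence weak--strong uniqueness.

For (ii), we test with $\p_tz$, use the regularity for~\eqref{stat}, and interpolate:
\begin{gather*}
c\|\p_tz\|^2+\frac{\d}{\d t}\big(a_t(z,z)-2\ell_t(z)\big)\leq C\big(1+\|z\|_{H^1}^2+\|w\cdot\nabla w\|^2\big),\\
\|z\|_{H^2}\leq C\big(1+\|z\|+\|\p_tz\|+\|w\cdot\nabla w\|\big),\qquad
\|w\cdot\nabla w\|^2\leq C\|z\|^{3-d}\|z\|_{H^1}^{d}\|z\|_{H^2}.
\end{gather*}
With a given source in place of $w\cdot\nabla w$, the first two estimates give maximal $L^2$ regularity, and a contraction yields a local strong solution. For this solution the quantity $X=C+a_t(z,z)-2\ell_t(z)$, comparable to $1+\|z\|^2_{H^1}$, satisfies $X'\leq C(X+\|z\|^{6-2d}X^d)$. This gives $t_0$ for $d=3$. It gives global existence for $d=2$, since $X$ is integrable by the energy inequality. Smoothness follows by taking successive difference quotients in time, which stay in $\cV(\Gamma_0)$, and applying the regularity for~\eqref{stat}.
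\end{proof}

By~\eqref{green}, a strong solution of~\eqref{P} solves~\eqref{sys} with
\begin{equation}\label{defg}
g=-[\sigma(u,p)]n-\mu\kappa n,\qquad\Pi g=\Pi f .
\end{equation}
We fix the constant in $[p]$ by $\int_{\Gamma(t)}g\cdot n=0$. Then $g\circ\Phi_t\in L^2(0,T;H^{1/2}(\Gamma_0))$, and $g$ is smooth for $t>0$. For a weak solution and a solenoidal test field $\phi$ on $(0,T)\times\Omega$, the quantity $\int R(u;\phi)\,\d t$ depends only on the trace $\phi\cdot n$ on $\Gamma(t)$. Through the lifting $\mathcal E$ it defines a distribution on the moving interface, and~\eqref{sys} holds weakly with a distribution $g$ such that $\Pi g=\Pi f$.

A weak solution of~\eqref{P}, for some pair $(V,f)$, will be called a \emph{controlled solution} of~\eqref{sys}. Its force is normal when $f=0$. Weak solutions on consecutive intervals can be concatenated.

\section{On the linearization}\label{sec-lin}

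In this section and the next we fix an interface $\Gamma$, not necessarily round, and a time $\tau\in(0,1/4]$. We write $X\lesssim Y$, or $X=O(Y)$, if $|X|\leq Ce^{C/\tau}Y$. The constant $C$ is independent of $\tau$ and of the parameter $k$ below, but it may depend on the order of the derivatives and expansions involved. A function of $(t,x)$ is \emph{tame} if each of its $C^l$ norms is $O(1)$.

\subsection{The linear system and its adjoint}

For pairs $(u,p)$ with $u=0$ on $\p\Omega$, set
\[
\cL(u,p)=\big(\rho\p_tu-\divg\sigma(u,p),\ \divg u,\ [u],\ u^-\cdot n,\ -\Pi[\sigma(u,p)]n\big).
\]
Equip $\cH(\Gamma)$ with $(u,v)=\int_\Omega\rho\,u\cdot v$. Let $A$ be the positive self-adjoint operator defined by the form $\int_\Omega2\nu\varepsilon(u):\varepsilon(v)$ on $\cV(\Gamma)$. Elliptic regularity gives $\|v\|_{H^{2j}}\leq C_j\|A^jv\|$, and $e^{-tA}v_0$, with its pressure, solves $\cL=0$.

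Consider smooth data on $[0,3\tau]$ that vanish near $t=0$ and satisfy the flux conditions. There is then a unique piecewise smooth solution with $u(0)=0$ and $p^\pm$ of zero mean. For each $l$ there are $l'$ and $C_l$, independent of $\tau$, such that
\begin{equation}\label{linest}
\|(u,p)\|_{C^l}\leq C_l\|\cL(u,p)\|_{C^{l'}} .
\end{equation}
Indeed, subtracting the solution of~\eqref{stat} leaves an equation $\p_tz+Az=F$ with $F$ smooth and zero near $t=0$. The energy estimate bounds all time derivatives of $z$, and elliptic regularity bounds the space derivatives.

Given $\phi_1\in\cH(\Gamma)$ with $\|\phi_1\|\leq1$, let $\phi(t)=e^{-(3\tau-t)A}\phi_1$, with pressure $\pi$. We call $\phi$ an \emph{adjoint state}. It is tame on $[0,2\tau]$, and so are
\[
S_\phi=\Pi\sigma(\phi^+,\pi^+)n=\Pi\sigma(\phi^-,\pi^-)n,\qquad N_\phi=[n\cdot\sigma(\phi,\pi)n].
\]
Suppose that $\cL(u,p)=(F,0,J,h,f)$, that $J$ is tangent to $\Gamma$, and that $J,h,f$ vanish for $t\geq2\tau$. Green's formula gives
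\begin{equation}\label{dual}
(u(3\tau),\phi_1)=(u(0),\phi(0))+\int_0^{3\tau}\!\!\int_\Omega F\cdot\phi+\int_0^{2\tau}\!\!\int_\Gamma\big(f\cdot\phi+J\cdot S_\phi+hN_\phi\big).
\end{equation}

\subsection{Null controllability with a slip and a tangential force}

A small displacement $\xi$ of the interface only provides the datum $h=\p_t\xi\cdot n$. We now allow two more controls. We use the following theorem of Chaves-Silva and Lebeau~\cite{CL16}, see also~\cite[Theorem~1.3]{CFS25}: \emph{for every ball $B\Subset\Omega$ and every $t_1>0$, the one-fluid Stokes system in $\Omega$ with no-slip condition can be driven from any $L^2$ datum $Y_0$ to zero in time $t_1$ by a force of norm at most $Ce^{C/t_1}\|Y_0\|$ in $L^2((0,t_1)\times B)$.} The force of minimal norm is linear in $Y_0$.

\begin{lemma}\label{lem-lin}
Let $v_0\in\cH(\Gamma)$ with $\|v_0\|\leq C$. There exist a solenoidal field $\xi^*$ supported in $K$ and tangent fields $J^*,f^*$ on $\Gamma$, all tame and zero for $t\notin[\tau/8,\tau]$, such that the solution of
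\[
\cL(v,p)=(0,\,0,\,J^*,\,\p_t\xi^*\cdot n,\,f^*),\qquad v(0)=v_0,
\]
vanishes for $t\geq\tau$.
\end{lemma}

\begin{proof}
Let $w(t)=-A^{-1}e^{-tA}v_0$. Let $\chi$ be a smooth function of $t/\tau$, equal to $1$ for $t\leq\tau/8$ and to $0$ for $t\geq\tau/4$. For each sign, extend $\chi'w^\pm$ in space to a tame field $\tilde w^\pm$ on $\overline\Omega$, and choose a ball $B^\pm\Subset\Omega^\mp$. In the whole of $\Omega$, with zero initial and boundary data, consider
\[
\rho^\pm\p_tY^\pm-\nu^\pm\Delta Y^\pm+\nabla P^\pm=-\rho^\pm\tilde w^\pm+1_{B^\pm}c^\pm,\qquad\divg Y^\pm=0 .
\]
Fix the sign. Let $Y_0(t)$ be the solution for $c=0$, and let $\mathcal K$ map a datum to its minimal null control in time $\tau/4$, extended by zero. Take a tame $\psi\in C_c^\infty(\tau/4,\tau/2)$ of integral $1$, and set
\[
c(t)=\int\big(\mathcal K(\psi Y_0)(s)\big)(t-s)\,\d s .
\]
This is an average of controls that start at a time $s$ and drive $Y$ to zero at time $s+\tau/4$. Hence $Y=0$ for $t\geq3\tau/4$. Integrating by parts, $\p_t^jc$ is given by the same formula with $\p_s^j(\psi Y_0)$ in place of $\psi Y_0$. So all time derivatives of $c$ are $O(1)$ in $L^2$, and those of $(Y,P)$ are $O(1)$ in $H^2\times H^1$. By local elliptic regularity away from $B^\pm$, the pair $(Y^\pm,P^\pm)$ is tame on $\overline{\Omega^\pm}$.

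Both $Y^\pm$ have zero flux through $\Gamma$. So there is a harmonic function $H$ of zero mean in $\Omega^-$ with $\p_nH=(Y^+-Y^-)\cdot n$. The fields
\[
W^+=\chi w^++Y^+,\qquad W^-=\chi w^-+Y^-+\nabla H
\]
solve the unforced Stokes equations in $\Omega^\pm$, the pressure of $\nabla H$ being $-\rho^-\p_tH$. They have the same normal trace $Y^+\cdot n$. They equal $w$ for $t\leq\tau/8$ and vanish for $t\geq\tau$. Take $v=\p_tW$, with its pressure $p$, and $\xi^*=\mathcal E(Y^+\cdot n)$, $J^*=[v]$, $f^*=-\Pi[\sigma(v,p)]n$.
\end{proof}

\section{On short waves along the interface}\label{sec-waves}

\subsection{The terms of second order}

Write $\{v,\xi\}=v\cdot\nabla\xi-\xi\cdot\nabla v$. For solenoidal fields this equals $\divg(\xi\otimes v-v\otimes\xi)$. Let $\xi_1$ and $f_1$ be smooth fields supported in $(0,2\tau)\times K$, with $\xi_1$ solenoidal and $f_1$ tangent to $\Gamma$. Let
\begin{equation}\label{order1}
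\cL(u_1,p_1)=(0,0,0,\p_t\xi_1\cdot n,f_1),\qquad u_1(0)=0 .
\end{equation}
With $\sigma_1=\sigma(u_1,p_1)$ and $n_1=-\Pi(\nabla\xi_1)^Tn$, define
\begin{equation}\label{quad}
b=\big\{u_1-\tfrac12\p_t\xi_1,\ \xi_1\big\},\qquad
f_2=\Pi\Big([\xi_1\cdot\nabla\sigma_1]n+[\sigma_1]n_1-[n\cdot\sigma_1n]\,n_1\Big).
\end{equation}
These terms will arise in Section~\ref{sec-exact} from the displacement of the interface. The jump $[b]=-(\xi_1\cdot n)[\p_nu_1]$ is tangent to $\Gamma$, since $u_1$ is continuous and solenoidal. By~\eqref{skew}, $b\cdot n$ is a surface divergence. In view of~\eqref{dual}, the effect of the second-order terms on an adjoint state is
\[
Q(\phi)=-\int_0^{3\tau}\!\!\int_\Omega\rho(u_1\cdot\nabla u_1)\cdot\phi+\int_0^{2\tau}\!\!\int_\Gamma\big(f_2\cdot\phi+[b]\cdot S_\phi+(b\cdot n)N_\phi\big).
\]
Integrating the first term by parts, we get
\begin{equation}\label{Q}
Q(\phi)=\int_0^{3\tau}\!\!\int_\Omega\rho\,u_1\otimes u_1:\varepsilon(\phi)+\int_0^{2\tau}\!\!\int_\Gamma\Big(\big(f_2+[\rho](u_1\cdot n)u_1\big)\cdot\phi+[b]\cdot S_\phi+(b\cdot n)N_\phi\Big).
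\end{equation}

\subsection{Waves on a flat interface}

In the plane $(x_1,x_2)$, put the fluids in $\{\pm x_2>0\}$. Let $\omega>0$ and $\theta=x_1-\omega t$, and write $\langle\cdot\rangle$ for the mean in $\theta$. Define $\lambda_\pm$ by $\lambda_\pm^2=1-i\omega\rho^\pm/\nu^\pm$ and $\re\lambda_\pm>0$. For $c\in\mathbb C$ and $c_\pm=1\pm c$, set
\[
v=(v_1,v_2)=\re\big((G',-iG)e^{i\theta}\big),\qquad
G(x_2)=e^{-|x_2|}+c_\pm\frac{e^{-|x_2|}-e^{-\lambda_\pm|x_2|}}{\lambda_\pm-1}\quad(\pm x_2>0).
\]
With a suitable decaying pressure, $v$ solves the unsteady Stokes equations on each side. Let $\sigma$ be its stress. We have $G(0)=1$, $G'(0^\pm)=c$ and $G''(0^\pm)=1-c_\pm(\lambda_\pm+1)$. So $v$ is continuous, and on the interface $v_2=\sin\theta=\p_ta$, where $a=\omega^{-1}\cos\theta$. The jump $[\sigma_{12}]=\re([\nu(G''+G)]e^{i\theta})$ vanishes exactly when
\begin{equation}\label{cfree}
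c=\frac{\nu^-(\lambda_--1)-\nu^+(\lambda_+-1)}{\nu^+(\lambda_++1)+\nu^-(\lambda_-+1)} .
\end{equation}
We call this wave \emph{free}. The wave with $c=1$, which needs a tangential force, is called \emph{driven}. For either wave, define the mean force and the mean slip
\begin{align*}
\cF(\omega)&=\big\langle a[\p_2\sigma_{12}]-[\sigma_{11}-\sigma_{22}]\p_1a+[\rho]v_1v_2\big\rangle_{|x_2=0},\\
\cJ(\omega)&=-\big\langle a[\p_2v_1]\big\rangle+\int_\R\frac\rho\nu\langle v_1v_2\rangle\,\d x_2 .
\end{align*}

\begin{lemma}\label{lem-flat}
For the free wave, $\cF(\omega)>0$ for all $\omega>0$. If the fluids differ, the free wave has $\cJ(\omega)\neq0$ for all large $\omega$. For the driven wave, $\cJ(\omega)>0$ for all $\omega>0$.
\end{lemma}

\begin{proof}
On the interface, $\p_1[\sigma_{11}]+[\p_2\sigma_{12}]=[\rho]\p_tv_1$ and $\langle a\,\p_tv_1\rangle=-\langle v_2v_1\rangle$. Hence $\cF=\langle[\sigma_{22}]\p_1a\rangle=-\omega^{-1}\langle[\sigma_{22}]v_2\rangle$. For the free wave, the averaged energy identity turns this into $\cF=\omega^{-1}\int_\R2\nu\langle|\varepsilon(v)|^2\rangle\,\d x_2>0$.

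Next, $\langle a[\p_2v_1]\rangle=\re[G'']/(2\omega)$ and $\langle v_1v_2\rangle=-\frac12\im(G'\overline G)$. On each side put $s=|x_2|$, $m=\omega\rho/\nu$ and $I=\int_0^\infty\im(\overline G\,\p_sG)\,\d s$. Then $2\omega\cJ=-[\re G''+mI]$. We compute on the side $+$; the other side is identical with $c_-$ in place of $c_+$. Writing $\lambda=\lambda_+$ and $G=(1-B)e^{-s}+Be^{-\lambda s}$, with $B=-c_+/(\lambda-1)$, we find
\[
I=-\im\Big((B-|B|^2)\frac{\lambda-1}{\lambda+1}\Big)-|B|^2\frac{\im\lambda}{2\re\lambda}
=\im\frac{c_+}{\lambda+1}-\frac{|c_+|^2}{|\lambda+1|^2}\,\frac{\im\lambda}{2\re\lambda}.
\]
The relation $\lambda^2-1=-im$ gives $m=-2\re\lambda\im\lambda$, $(\im\lambda)^2=(\re\lambda)^2-1$ and $|\lambda+1|^2=2\re\lambda\,(1+\re\lambda)$. Therefore
\[
\re G''(0^+)+mI=1-2\re c_++|c_+|^2\Big(\frac12-\frac1{2\re\lambda}\Big).
\]
Taking the jump, we obtain
\begin{equation}\label{slip}
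2\omega\cJ=2\re c+\frac{|1+c|^2}{2\re\lambda_+}-\frac{|1-c|^2}{2\re\lambda_-}.
\end{equation}
This is positive for $c=1$.

For the free wave let $Z_\pm=\sqrt{\rho^\pm\nu^\pm}$. As $\omega\to\infty$, $\nu^\pm\lambda_\pm=Z_\pm e^{-i\pi/4}\sqrt\omega+o(1)$. If $Z_+\neq Z_-$, then~\eqref{cfree} and~\eqref{slip} give $\omega\cJ\to(Z_--Z_+)/(Z_-+Z_+)\neq0$. If $Z_+=Z_-=Z$ and the fluids differ, then $[\nu]\neq0$, and
\[
\sqrt\omega\,c\to\frac{[\nu]e^{i\pi/4}}{2Z},\qquad\frac{\sqrt\omega}{2\re\lambda_\pm}\to\frac{\nu^\pm}{\sqrt2\,Z},\qquad
2\omega^{3/2}\cJ\to\frac{\sqrt2\,[\nu]}{Z}\neq0.\qedhere
\]
\end{proof}

\subsection{Wave packets on a curved interface}

Let $\mathcal O\subset\Gamma$ be open, and let $\varphi\in C^\infty(\Gamma)$ satisfy $q=|\nabla_\Gamma\varphi|>0$ on $\overline{\mathcal O}$. Fix $\omega>0$ and a tame $\beta\in C_c^\infty((0,2\tau)\times\mathcal O)$. For $k\geq1$ set
\[
e=\nabla_\Gamma\varphi/q,\qquad\varpi=\omega/q^2,\qquad\theta=k\varphi-k^2\omega t .
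\]
The \emph{packet} of parameter $k$ and amplitude $\beta$ is the pair
\[
\xi_1=k^{-3}\divg\Big(\frac{\beta\zeta(y)}{\omega q}\sin\theta\,(n\otimes e-e\otimes n)\Big),\qquad
f_1=-kq\beta\zeta(y)\,[\sigma_{12}]\,e .
\]
Here $[\sigma_{12}]$ belongs to the flat wave of frequency $\varpi$, free or driven, at the phase $\theta$. Thus $f_1=0$ for a free packet. On $\Gamma$, the leading term of $\xi_1$ is $(kq)^{-2}\beta\,a\,n$, with $a=\varpi^{-1}\cos\theta$.

\begin{lemma}\label{lem-packet}
For a packet, the solution of~\eqref{order1} has expansions
\begin{equation}\label{wkb}
u_1\sim\zeta(y)\re\Big(e^{i\theta}\sum_{j\geq0}k^{-j}u^{(j)}(t,x',ky)\Big),\qquad
p_1\sim\zeta(y)\re\Big(e^{i\theta}\sum_{j\geq0}k^{1-j}p^{(j)}(t,x',ky)\Big),
\end{equation}
where $x'\in\Gamma$. This means that, for all $l$ and $N$, a long enough partial sum leaves an error $O(k^{-N})$ in $C^l$ on $[0,3\tau]$. The profiles vanish for $(t,x')\notin\operatorname{supp}\beta$. They are smooth and rapidly decreasing on each half-line in the last variable, with all seminorms $O(1)$. Moreover there is a tame tangent field $F$, supported in $\operatorname{supp}\beta$, such that for all adjoint states
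\begin{equation}\label{Qpacket}
Q(\phi)=\int_0^{2\tau}\!\!\int_\Gamma\Big(\big(\beta^2\cF(\varpi)e+k^{-1}F\big)\cdot\phi+\frac{\beta^2\cJ(\varpi)}{kq}\,e\cdot S_\phi\Big)+O(k^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The expansion.} Insert~\eqref{wkb} in~\eqref{order1}, write $\cL$ in the coordinates $(x',y)$, and expand its coefficients in powers of $y=Y/k$. At each order and for each $(t,x')$, we obtain for $(u^{(j)},p^{(j)})$ the same system of differential equations in $Y$. It is $\cL$ with $\p_t$ replaced by $-i\omega$ and $\nabla$ by $iqe+n\p_Y$. Its data are determined by $\beta$ and the previous profiles.

This system is uniquely solvable in the class of rapidly decreasing functions. A particular solution on each half-line is found by extending the data to $\R$ and taking the Fourier transform, the symbol being invertible because $q>0$. The decaying solutions of the homogeneous equations form a space of dimension $d$ on each side, and there are $d+1+(d-1)=2d$ conditions at $Y=0$. If all data vanish, Green's formula gives $\int_\R(2\nu|\varepsilon(u)|^2-i\omega\rho|u|^2)\,\d Y=0$, so the solution is zero. The resulting solution operator is smooth in $x'$.

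This defines all the profiles. The leading term is $\beta(v_1e+v_2n)$, where $v$ is the flat wave of frequency $\varpi$ evaluated at $x_2=kqy$. The partial sums solve~\eqref{order1} up to arbitrarily high powers of $1/k$ in any $C^{l'}$. The means of their pressures are negligible by non-stationary phase. Estimate~\eqref{linest}, applied to the difference, proves~\eqref{wkb}.

\emph{The quadratic terms.} Insert~\eqref{wkb} in~\eqref{Q}. The remainders are negligible, since $\phi$ is bounded in $L^2(0,3\tau;H^1)$. The terms with a factor $e^{\pm2i\theta}$ are negligible by repeated integration by parts in $t$, since $\phi$ is tame on $[0,2\tau]$. We are left with the means in $\theta$, which have expansions in powers of $1/k$. By~\eqref{quad}, on $\Gamma$,
\begin{align*}
\big\langle f_2+[\rho](u_1\cdot n)\Pi u_1\big\rangle&=\beta^2\cF(\varpi)e+k^{-1}F'+O(k^{-2}),\\
\big\langle[b]\big\rangle&=-(kq)^{-1}\beta^2\big\langle a[\p_2v_1]\big\rangle\,e+O(k^{-2}),
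\end{align*}
with $F'$ tame and supported in $\operatorname{supp}\beta$. By~\eqref{skew}, $b\cdot n$ is the surface divergence of a tangent field of size $O(k^{-2})$. So the term with $N_\phi$ is $O(k^{-2})$.

In the volume integral we freeze $\varepsilon(\phi)$ and the volume element at $y=0^\pm$, with an error $O(k^{-2})$. This gives
\[
\int_0^{2\tau}\!\!\int_\Gamma\frac{\beta^2}{kq}\sum_\pm\rho^\pm\int_{\R_\pm}\Big(\langle v_1^2\rangle\,e\cdot\varepsilon(\phi^\pm)e+\langle v_2^2\rangle\,n\cdot\varepsilon(\phi^\pm)n+2\langle v_1v_2\rangle\,e\cdot\varepsilon(\phi^\pm)n\Big)\d x_2 .
\]
The quantities $e\cdot\varepsilon(\phi^\pm)e=e\cdot\p_e\phi$ and $n\cdot\varepsilon(\phi^\pm)n=-\divg_\Gamma\phi$ involve only tangential derivatives of $\phi$. After integration by parts on $\Gamma$, they contribute to $k^{-1}F\cdot\phi$. Finally $2e\cdot\varepsilon(\phi^\pm)n=e\cdot S_\phi/\nu^\pm$, which gives the integral in the definition of $\cJ$.
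\end{proof}

The slip in~\eqref{Qpacket} is smaller than the force by a factor $k$. We therefore create the slip first, and then correct the force with much shorter waves.

\begin{proposition}\label{prop-synth}
Let $J^*,f^*$ be tame tangent fields on $\Gamma$, zero for $t\notin[\tau/8,\tau]$. For all $k\geq k_0$, with $k_0$ independent of $\tau$, there is a pair $(\xi_1,f_1)$ as in~\eqref{order1}, with $f_1=0$ if the fluids differ, such that for all $l$, all $N$ and all adjoint states
\begin{gather*}
\|(\xi_1,f_1)\|_{C^l}\lesssim k^{4l+2},\qquad\|u_1(3\tau)\|\lesssim k^{-N},\\
Q(\phi)=\int_0^{2\tau}\!\!\int_\Gamma(f^*\cdot\phi+J^*\cdot S_\phi)+O(k^{-1}).
\end{gather*}
\end{proposition}

\begin{proof}
Take a finite atlas of $\Gamma$ and a subordinate partition of unity made of squares. Let $\varphi_i$ range over the coordinate functions and their opposites, with associated $\mathcal O_i,q_i,e_i$, and let $\vartheta_i^2$ be the partition function of the chart. Every tame tangent field $X$ that vanishes for $t/\tau$ outside a fixed compact subset of $(0,2)$ can be written
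\begin{equation}\label{decomp}
X=\sum_i\chi(t/\tau)^2\vartheta_i^2\,X_i\,e_i,\qquad X_i\geq1,\quad X_i\text{ tame},\quad\chi\in C_c^\infty(0,2).
\end{equation}
To see this, expand $X$ in each chart, add the same large constant to the coefficients of $e_i$ and $-e_i$, and take $\chi=1$ on the compact set.

The first family consists of packets of parameter $k$. They are free if the fluids differ, and driven otherwise. By Lemma~\ref{lem-flat} we can fix distinct frequencies $\omega_i$ so large that all $\cJ(\varpi_i)$ are nonzero and of the same sign on $\overline{\mathcal O_i}$. Applying~\eqref{decomp} to $J^*$ or $-J^*$ and taking square roots, we find tame amplitudes with
\[
\sum_i\beta_i^2q_i^{-1}\cJ(\varpi_i)e_i=J^* .
\]
Let $F_i$ be the fields given by Lemma~\ref{lem-packet}. The field $F^\sharp=\sum_i(\beta_i^2\cF(\varpi_i)e_i+k^{-1}F_i)$ is tame, uniformly in $k$.

The second family consists of free packets of parameter $k^2$, with the same $\varphi_i$ and $\omega_i$. Since $\cF>0$ for free waves, \eqref{decomp} gives tame amplitudes with
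\[
\sum_i\tilde\beta_i^2\cF(\varpi_i)e_i=k^{-1}f^*-F^\sharp .
\]

Let $(\xi_1,f_1)$ be $\sqrt k$ times the sum of all these packets. The $C^l$ bound follows from the definition of a packet, and the bound on $u_1(3\tau)$ from~\eqref{wkb}. The time frequencies $k^2\omega_i$ and $k^4\omega_i$ differ pairwise by at least a constant times $k^2$ when $k\geq k_0$. By~\eqref{wkb} and repeated integration by parts in $t$, the products of two different packets contribute $O(k^{-N})$ to $Q$. By~\eqref{Qpacket}, and up to $O(k^{-1})$, the first family contributes $\iint(kF^\sharp\cdot\phi+J^*\cdot S_\phi)$ and the second one contributes $\iint(f^*-kF^\sharp)\cdot\phi$.
\end{proof}

\section{Approximate controllability}\label{sec-approx}

\begin{definition}
A pair $(\Gamma_0,u_0)$ is \emph{admissible} if $\Gamma_0$ is an interface, $u_0\in H^1_0(\Omega)^d$, $\divg u_0=0$ and $u_0\cdot n\in C^\infty(\Gamma_0)$. An interface $\Gamma_1$ is \emph{isotopic} to $\Gamma_0$ if the flow of some motion carries $\Gamma_0$ onto $\Gamma_1$.
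\end{definition}

For example, two interfaces that bound smoothly embedded closed balls of the same volume are isotopic~\cite{Kry71}. In the plane, equality of the enclosed areas is thus the only condition. We first spread the interface over the container.

\begin{lemma}\label{lem-finger}
Let $\Gamma_0$ be an interface and let $\eta>0$ be small. There is a motion $W$, supported in $(0,\eta)\times\Omega$, with $\|W(t)\|_{H^1}+\|\p_tW(t)\|\leq1$ for all $t$, that carries $\Gamma_0$ onto an interface $\Gamma'$ such that
\begin{equation}\label{poinc}
\|w\|\leq C\eta\|\nabla w\|\qquad\text{for all }w\in\cV(\Gamma').
\end{equation}
The constant $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
\emph{Choice of the paths.} In the open unit cube fix disjoint closed flat discs $D_1,\dots,D_d$ of dimension $d-1$, with $D_i$ orthogonal to the $i$-th axis. Copy them into each cube of the grid $\eta\mathbb Z^d$ that is contained in $\Omega$. Choose the same number of disjoint small closed discs in $\Gamma_0$.

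Two embeddings of a closed $(d-1)$-disc in a connected $d$-manifold are related by a compactly supported ambient isotopy~\cite[Chapter~8, Theorems~3.1 and~1.3]{Hir76}. Such a disc does not disconnect the manifold, so we can move the discs one after the other. This gives a smooth field $Z$ with compact support in $(0,\eta)\times\Omega$, not necessarily solenoidal, whose flow carries the discs of $\Gamma_0$ onto the flat ones. Let $\Lambda_t$ be the union of the rims of the moving discs. It is a compact submanifold of codimension~2.

\emph{A small field that moves the rims.} Near $\Lambda_t$, let $x^\flat$ be the nearest point of $\Lambda_t$ and let $r=x-x^\flat$. Let $Z^\perp$ be the component of $Z(t,x^\flat)$ normal to $\Lambda_t$. Fix a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\ell>0$ set
\[
W=\divg\big(\chi_\ell\,(Z^\perp\otimes r-r\otimes Z^\perp)\big),\qquad\chi_\ell=\chi\Big(\frac{\log|r|}{\log\ell}\Big).
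\]
This is a motion. On $\Lambda_t$ the matrix $\nabla r$ is the projection on the normal plane, so $W=2Z^\perp-Z^\perp=Z^\perp$ there. Hence the flow of $W$ also carries $\Lambda_0$ onto $\Lambda_t$.

The derivatives of $\chi_\ell$ in $(t,x)$ of order $j=1,2$ are supported in $\ell^2\leq|r|\leq\ell$ and bounded by $C|r|^{-j}/|\log\ell|$. Thus, with $C$ independent of $\ell$,
\[
|W|+|\nabla_{t,x}W|\leq C\,1_{|r|\leq\ell}+\frac{C\,1_{\ell^2\leq|r|\leq\ell}}{|r|\,|\log\ell|},\qquad
\|W\|^2_{H^1}+\|\p_tW\|^2\leq C\ell^2+\frac{C}{|\log\ell|}.
\]
We fix $\ell$ so small that the required bound holds.

\emph{The Poincar\'e inequality.} Let $w\in\cV(\Gamma')$ be extended by zero. It is solenoidal in $\R^d$. Each flat disc has the same rim as a disc contained in $\Gamma'$, through which $w$ has no flux. By Stokes' theorem, $w$ has no flux through the flat disc either. So in each grid cube contained in $\Omega$, the component $w_i$ has zero mean on the copy of $D_i$. The Poincar\'e inequality for such functions and scaling give~\eqref{poinc} on that cube. The rest of $\Omega$ lies within $\sqrt d\,\eta$ of $\p\Omega$, where Hardy's inequality gives the same bound.
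\end{proof}

\begin{theorem}\label{th-approx}
Let $(\Gamma_0,u_0)$ be admissible and let $\Gamma_1$ be isotopic to $\Gamma_0$. Let $u_1\in L^2(\Omega)^d$ be solenoidal with $u_1\cdot n=0$ on $\p\Omega$, and let $T,\epsilon>0$. There is a motion $V$, with $u_0-V(0)\in\cV(\Gamma_0)$, such that every weak solution of~\eqref{P} with $f=0$ satisfies
\[
\Gamma(T)=\Gamma_1,\qquad\|u(T)-u_1\|\leq\epsilon .
\]
In particular, system~\eqref{sys} has a controlled solution with these properties and with a normal force. If $d=2$ this solution is strong, and smooth in each phase for $t>0$. If $u_1=0$, one can take $V=0$ near $t=T$.
\end{theorem}

\begin{proof}
By density we may assume that $u_1$ is smooth with compact support. Define a motion $\overline V$ in three pieces, each vanishing near the junctions. On $[0,T/3]$ take $\chi_0(t)\mathcal E(u_0\cdot n)$, with $\chi_0(0)=1$ and $\int\chi_0=0$. On $[T/3,2T/3]$ carry $\Gamma_0$ onto $\Gamma_1$. On $[2T/3,T]$ take $\chi_1(t)u_1$, with $\chi_1(T)=1$ and $\int\chi_1=0$. The flow $\overline\Phi_t$ of $\overline V$ satisfies $\overline\Phi_T(\Gamma_0)=\Gamma_1$.

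For $\eta<T/4$, take $W$ from Lemma~\ref{lem-finger}. Extend it by zero up to $T/2$, and then by $W(T-t)=-W(t)$. Its flow $\Theta_t$ satisfies $\Theta_T=\Id$, and $\Theta_t(\Gamma_0)=\Gamma'$ for $\eta\leq t\leq T-\eta$. The motion
\[
V=\overline V+\overline\Phi_{t*}W
\]
has flow $\overline\Phi_t\circ\Theta_t$. So $\Gamma(T)=\Gamma_1$ and $V(T)=u_1$. Also $\|V\|_{H^1}+\|\p_tV\|\leq C$, where from now on the constants are independent of $\eta$.

Let $w=u-V$ and $E=\int_\Omega\rho|w|^2$. The Sobolev inequalities in $H^1_0(\Omega)$, which do not involve the interface, give
\[
|R(V;w)|\leq C\|\nabla w\|,\qquad\Big|\int_\Omega\rho(w\cdot\nabla V)\cdot w\Big|\leq C\|w\|^2_{L^4}\leq C\|w\|^{1/2}\|\nabla w\|^{3/2}.
\]
By~\eqref{rel} and Young's inequality, for $s=0$ and almost every $s$,
\begin{equation}\label{en}
E(t)+c\int_s^t\|\nabla w\|^2\leq E(s)+C\int_s^t(1+E).
\end{equation}
Taking $s=0$ shows that $E\leq C$ and $\int_0^T\|\nabla w\|^2\leq C$. For $\eta\leq t\leq T-\eta$, the field $w$ is the push-forward by $\overline\Phi_t$ of an element of $\cV(\Gamma')$, so~\eqref{poinc} gives $E\leq C\eta^2\|\nabla w\|^2$. Hence there is $s\in(T-2\eta,T-\eta)$ for which~\eqref{en} holds and $E(s)\leq C\eta$. Then $E(T)\leq C\eta$, and it remains to take $\eta$ small.
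\end{proof}

\section{Exact controllability}\label{sec-exact}

We fix again an interface $\Gamma$. The next proposition reduces a small velocity superlinearly, in a short time and with a small control.

\begin{proposition}\label{prop-step}
For each integer $m\geq4$ there are $\gamma_m,\delta_m\in(0,1)$ with the following property. Let $0<\delta\leq\delta_m$ and $\tau=|\log\delta|^{-1/2}$. Let $\Gamma_0=\Gamma$ and $u_0\in\cV(\Gamma)$ with $\|u_0\|_{H^1}\leq\delta^2$. Then there is a pair $(V,f)$ supported in $(0,2\tau)\times K$, with $f=0$ if the fluids differ, such that
\begin{itemize}
\item $\|(V,f)\|_{C^m}\leq\delta^{1/2}$, and the flow of $V$ is the identity for $t\geq2\tau$;
\item the solution of~\eqref{P} is strong on $[0,4\tau]$, and $\|u(t_*)\|_{H^1}\leq\delta^{2(1+\gamma_m)}$ for some $t_*\in(3\tau,4\tau)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $k=\delta^{-\alpha}$, where $\alpha\in(0,1/2]$ will depend only on $m$. Any factor $Ce^{C/\tau}$ is smaller than any given power of $k$ once $\delta$ is small.

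\emph{Step 1: the two linear problems.} Let $v_0$ be the spectral projection of $\delta^{-2}u_0$ on the eigenvalues of $A$ not exceeding $k$. Then
\begin{equation}\label{init}
\|v_0\|\leq C,\qquad\|u_0-\delta^2v_0\|\leq C\delta^2k^{-1/2}.
\end{equation}
Lemma~\ref{lem-lin} gives $\xi_2:=\xi^*$, $J^*$ and $f^*$. Proposition~\ref{prop-synth} then gives $\xi_1,f_1,u_1,p_1$. With $b$ and $f_2$ from~\eqref{quad}, let
\begin{equation}\label{order2}
\cL(u_2,p_2)=\big(-\rho\,u_1\cdot\nabla u_1,\ 0,\ [b],\ (b+\p_t\xi_2)\cdot n,\ f_2\big),\qquad u_2(0)=v_0 .
\end{equation}
The flux conditions hold, because $[b]$ is tangent and $b\cdot n$ is a surface divergence. Apply~\eqref{dual} to $u_2$ and to the solution $v$ of Lemma~\ref{lem-lin}, and subtract:
\[
(u_2(3\tau),\phi_1)=Q(\phi)-\int_0^{2\tau}\!\!\int_\Gamma(f^*\cdot\phi+J^*\cdot S_\phi)=O(k^{-1}).
\]
Since $u_2(3\tau)\in\cH(\Gamma)$, this bounds its norm. Taking $N\geq2/\alpha$ in Proposition~\ref{prop-synth}, we obtain
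\begin{equation}\label{final}
\|\delta u_1(3\tau)+\delta^2u_2(3\tau)\|\lesssim\delta^2k^{-1}.
\end{equation}

Extend $u_i^\pm$ and $p_i^\pm$ across $\Gamma$ by a fixed linear extension operator. By~\eqref{linest} and the spectral cut-off, for each $l$ there is an exponent $L$, \emph{independent of $\alpha$}, such that $\xi_i,f_1,u_i^\pm,p_i^\pm$ are bounded by $k^{L}$ in $C^l$ for small $\delta$. Below, $\mathcal R$ denotes any remainder bounded by $\delta^3k^L$, with such an exponent $L$, together with the finitely many derivatives that we use. Only finitely many exponents occur for a given $m$. We fix $\alpha$ so small that $k^{L}\leq\delta^{-1/2}$ for all of them.

\emph{Step 2: the motion and an approximate solution.} Let $\xi=\delta\xi_1+\delta^2\xi_2$. Let $\Psi_t$ be the time-one flow of the autonomous field $\xi(t,\cdot)$. It preserves volume, and it is the identity near $t=0$ and for $t\geq2\tau$. Set
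\[
V=\p_t\Psi_t\circ\Psi_t^{-1},\qquad f=\delta f_1\circ\Psi_t^{-1}.
\]
Then $V$ is a motion with flow $\Psi_t$, and $\|(V,f)\|_{C^m}\leq\delta k^L\leq\delta^{1/2}$. By~\eqref{order1} and~\eqref{order2}, the fields
\[
z_1=u_1-\p_t\xi_1,\qquad z_2=u_2-\p_t\xi_2-b
\]
belong to $\cV(\Gamma)$. So, with $z=\delta z_1+\delta^2z_2$, the field $U=V+\Psi_{t*}z$ can be used in~\eqref{rel}. Taylor's formula gives
\[
\Psi_t=\Id+\xi+\tfrac12\xi\cdot\nabla\xi+\mathcal R,\qquad
V=\p_t\xi+\tfrac12\{\p_t\xi,\xi\}+\mathcal R,\qquad
\Psi_{t*}z^\pm=z^\pm+\{z^\pm,\xi\}+\mathcal R .
\]
Since $b=\{z_1+\frac12\p_t\xi_1,\xi_1\}$, it follows that
\[
U^\pm=\delta u_1^\pm+\delta^2u_2^\pm+\mathcal R .
\]
The remainder vanishes when $\xi$ and $\p_t\xi$ do, in particular at $t=0$ and $t=3\tau$. We set $P=\delta p_1+\delta^2p_2$.

\emph{Step 3: the residual.} In $\Omega^\pm(t)$ we have
\[
\rho(\p_tU+U\cdot\nabla U)-\divg\sigma(U,P)=\delta E_1^\pm+\delta^2E_2^\pm+\mathcal R,
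\]
where $E^\pm_1$ and $E^\pm_2$ are the residuals of the extended fields in the momentum equations of~\eqref{order1} and~\eqref{order2}. They are smooth and vanish on $\Omega^\pm$, hence to second order on $\Gamma$. Every point of $\Omega^\pm(t)$ is within $\delta k^L$ of $\Omega^\pm$. So the whole right-hand side is of type $\mathcal R$.

For $x\in\Gamma$, the normal to $\Gamma(t)$ at $\Psi_t(x)$ is the unit vector along $(\nabla\Psi_t)^{-T}n$. It is $n_\Psi=n+\delta n_1$, up to an error $\delta^2k^L$. Let $\sigma_2=\sigma(u_2,p_2)$. By~\eqref{order1}, $[\sigma_1]n+f_1=[n\cdot\sigma_1n]\,n$. Therefore
\begin{multline*}
\big([\sigma(U,P)]\circ\Psi_t\big)n_\Psi+f\circ\Psi_t-\delta[n\cdot\sigma_1n]\,n_\Psi\\
=\delta^2\Big([\sigma_2]n+[\xi_1\cdot\nabla\sigma_1]n+[\sigma_1]n_1-[n\cdot\sigma_1n]\,n_1\Big)+\mathcal R .
\end{multline*}
By~\eqref{quad} and~\eqref{order2}, the coefficient of $\delta^2$ is a multiple of $n$. Replacing $n$ by $n_\Psi$ in this multiple costs $\mathcal R$. So the tangential part of $[\sigma(U,P)]n+f$ on $\Gamma(t)$ is of type $\mathcal R$. The trace constants of $\Gamma(t)$ are uniformly bounded, and~\eqref{green} gives
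\[
|R(U;w)|\leq C\delta^{5/2}\|\nabla w\|\qquad\text{for all }w\in\cV(\Gamma(t)).
\]

\emph{Step 4: conclusion.} For small $\delta$, Proposition~\ref{prop-wp} shows that $u$ is strong on $[0,4\tau]$. Since $|\nabla U|\leq1$, inequality~\eqref{rel}, Gronwall's lemma, \eqref{init} and~\eqref{final} yield
\[
\|u(3\tau)\|\lesssim\delta^2k^{-1/2}+\delta^{5/2}\lesssim\delta^{2+\alpha/2}.
\]
On $[3\tau,4\tau]$ there is no motion and no tangential force, so $\int_{3\tau}^{4\tau}\|u\|_{H^1}^2\leq C\|u(3\tau)\|^2$. Hence $\|u(t_*)\|_{H^1}\lesssim\delta^{2+\alpha/2}$ for some $t_*\in(3\tau,4\tau)$. This proves the claim with $\gamma_m=\alpha/8$ and $\delta_m$ small.
\end{proof}

\begin{proposition}\label{prop-local}
For every interface $\Gamma$ and every $T>0$ there is $\epsilon>0$ with the following property. If $\Gamma_0=\Gamma$, $u_0\in\cV(\Gamma)$ and $\|u_0\|_{H^1}\leq\epsilon$, there is a smooth pair $(V,f)$ with compact support in $(0,T)\times\Omega$, and with $f=0$ if the fluids differ, such that the solution of~\eqref{P} is strong on $[0,T]$ and satisfies $u=0$ and $\Gamma(t)=\Gamma$ near $t=T$.
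\end{proposition}

\begin{proof}
Decrease the numbers $\delta_m$ so that
\[
\sum_{j\geq0}4|\log\delta_m|^{-1/2}(1+\gamma_m)^{-j/2}\leq2^{-m}T,
\]
and let $\epsilon=\delta_4^2$. Start with $m=4$ and $\delta=\delta_4$. Apply Proposition~\ref{prop-step}, restart at $t_*$ with $\delta^{1+\gamma_m}$ in place of $\delta$, and repeat. After each step, replace $m$ by $m+1$ if the new $\delta$ is at most $\delta_{m+1}$.

Each value of $m$ is used finitely many times, for a total duration of at most $2^{-m}T$. So the starting times $t_j$ increase to a limit $T_*<T$, while $m\to\infty$ and $\delta\to0$. The successive pairs $(V,f)$ have disjoint supports in time and tend to zero in every $C^l$. Their sum is therefore smooth, is bounded by $1$ in $C^4$, and vanishes for $t\geq T_*$. Its flow is the identity at each $t_j$, hence for $t\geq T_*$.

By Proposition~\ref{prop-wp}, the solution issued from $t_j$ stays strong for a time independent of $j$, and thus beyond $T_*$ for large $j$. By continuity $u(T_*)=\lim u(t_j)=0$, and $u$ remains zero afterwards.
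\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
Let $d\in\{2,3\}$, let $(\Gamma_0,u_0)$ be admissible, let $\Gamma_1$ be isotopic to $\Gamma_0$, and let $T>0$. System~\eqref{sys} has a controlled solution on $[0,T]$ such that
\[
u(t)=0\quad\text{and}\quad\Gamma(t)=\Gamma_1\qquad\text{for all $t$ close to }T.
\]
It has the following properties.
\begin{enumerate}
\item If $(\rho^+,\nu^+)\neq(\rho^-,\nu^-)$, the force $g$ is normal to $\Gamma(t)$.
\item If $d=2$, the solution is strong, $g\circ\Phi_t\in L^2(0,T;H^{1/2}(\Gamma_0))$, and $u^\pm$, $\nabla p^\pm$ and $g$ are smooth for $t>0$. If $d=3$, it is a weak solution in the sense of Definition~\ref{def-sol}, and these functions are smooth for $t\geq2T/3$.
\item If $\Gamma_1$ is a circle or a sphere, then $g=0$ near $t=T$, so the system stays at equilibrium without control.
\end{enumerate}
\end{theorem}

\begin{proof}
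Let $\epsilon$ be given by Proposition~\ref{prop-local} for $\Gamma_1$ and the time $T/3$. Apply Theorem~\ref{th-approx} on $[0,T/3]$, with target $(\Gamma_1,0)$ and a tolerance $\epsilon'$. Then restart the solution with $V=0$ and $f=0$. The energy inequality gives a time $t_1\in(T/3,2T/3)$ with $u(t_1)\in\cV(\Gamma_1)$ and $\|u(t_1)\|_{H^1}\leq CT^{-1/2}\epsilon'$. We choose $\epsilon'$ so that this is at most $\epsilon$. We then apply Proposition~\ref{prop-local} from $t_1$, and continue by the state of rest.

The pair $(V,f)$ vanishes near the junctions, so it is smooth on $[0,T]$. The first property follows from~\eqref{defg}, and the second one from Propositions~\ref{prop-wp} and~\ref{prop-local}. Near $t=T$ the pressures are constant in each phase, and $g=([p]-\mu\kappa)n$ with $\int_{\Gamma_1}g\cdot n=0$. If $\kappa$ is constant, this gives $g=0$.
\end{proof}

\end{document}
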